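# Sharp Iteration and Sample Complexity of Subgame Perfect Equilibrium Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the cost of finding a subgame perfect equilibrium (SPE) of a finite-horizon time-inconsistent (TIC) problem. Lesmana and Pun (2021) proved that their backward policy iteration (BPI) terminates at an SPE when it is given exact action values. We strengthen this theorem in two ways. First, we find the exact worst-case number of iterations, and we remove an extra hypothesis from the case of continuous actions. Second, we dispense with exact action values. With $S$ states, $A$ actions, horizon $T$ and payoffs of unit range, a new sampled form of BPI learns an $\varepsilon$-SPE from $\tilde O(S(A+T)/\varepsilon^2)$ simulated transitions. If the transitions depend on time, it uses $\tilde O(SAT/\varepsilon^2)$. Both rates are minimax optimal up to logarithmic factors. The additive dependence on $A$ and $T$ is impossible for any method that fixes its sampling plan in advance, including BPI on a uniformly sampled empirical model.

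## 1 Introduction

A criterion is time-inconsistent (TIC) when the agent's ranking of future plans changes with the time and state from which she evaluates them. Non-exponential discounting and mean-variance preferences are the standard examples. Since Strotz (1955), a common response has been to regard the agent's successive selves as players of a game and to look for a subgame perfect equilibrium (SPE). Björk and Murgoci (2014) developed the corresponding dynamic programming theory in discrete time.

Lesmana and Pun (2021) brought this theory to reinforcement learning (RL) through backward policy iteration (BPI). They showed that BPI is lexicographically monotone and hence terminates at an SPE. Their result leaves two questions open.

The first is how long BPI takes. They settle this for the global argmax update. For general improving updates, their argument bounds the number of iterations only by the number of policies. For local updates in a continuous action space, they assume that the stopping times are bounded uniformly over states.

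The second is how much data is needed. Their theorems use exact action values, and their training algorithms come without a guarantee. The difficulty is that a small error can reverse a near-tie for a late player and thereby change the payoff of an early player substantially. One therefore cannot compare the estimates with a fixed equilibrium value function. They must be accurate for the policy that the same data have selected.

In this paper, we answer both questions for the general TIC criterion.

1. With finite action sets $\mathcal U_t$, BPI changes the policy in at most $1+\sum_t(|\mathcal U_t|-2)$ iterations, whatever the state spaces are, and this number is attained. There is a similar exact formula for local updates (Theorem 5).
2. A sampled algorithm, *dyadic BPI*, finds an $\varepsilon$-SPE from $\tilde O((M+N)/\varepsilon^2)$ transitions, where $M$ is the number of state-action pairs and $N$ is the number of time-state pairs (Theorem 10). It needs no uniqueness, action gap, regularization or strong discounting. This is our primary contribution.
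3. The resulting rates are optimal up to logarithmic factors, even among time-consistent (TC) problems, and adaptive sampling is necessary for the additive rate (Theorem 14).

Section 2 sets up the problem and reviews related works. Section 3 counts the iterations of BPI. Section 4 constructs and analyzes dyadic BPI. Section 5 gives the examples that show its optimality, and Section 6 lists what remains open.

## 2 Preliminaries

This section fixes the model, the solution concept and the sampling protocol. Logarithms are natural unless a base is shown, and $\tilde O$, $\tilde\Theta$ hide logarithmic factors.

### 2.1 Finite-Horizon TIC Problems

Let $\mathcal T=\{0,\dots,T-1\}$. The state spaces are $\mathcal X_0,\dots,\mathcal X_T$, and the action spaces $\mathcal U_t$, $t\in\mathcal T$, have at least two elements each. A stationary kernel $p(\cdot\mid x,u)$ is defined on $\mathcal Z=\bigcup_t\mathcal X_t\times\mathcal U_t$. It is supported on $\mathcal X_{t+1}$ whenever $(x,u)\in\mathcal X_t\times\mathcal U_t$.

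A policy is a sequence $\pi=(\pi_t)_{t\in\mathcal T}$ of maps $\pi_t:\mathcal X_t\to\mathcal U_t$, and ${}_k\pi=(\pi_k,\dots,\pi_{T-1})$ is its tail. We call each time-state pair $(t,x)$, $t\in\mathcal T$, a *player*. Her action value is

$$
Q^\pi_t(x,u)=\mathbb E\Big[\sum_{m=t}^{T-1}\mathcal R_{t,m}(x,X_m,U_m)+\mathcal F_t(x,X_T)\Big]+\mathcal G_t\big(x,\mathbb E[\phi(X_T)]\big), \tag{1}
$$

where $X_t=x$, $U_t=u$ and $U_m=\pi_m(X_m)$ for $m>t$. The map $\phi$ takes values in a Euclidean space. The criterion of Lesmana and Pun (2021) is the case $\phi(z)=z$. On infinite spaces, we take (1) to be well defined for the policies encountered. Note that $Q_t^\pi$ depends on $\pi$ only through ${}_{t+1}\pi$.

For finite spaces, put

$$
M=|\mathcal Z|,\qquad N=\sum_{t\in\mathcal T}|\mathcal X_t|,\qquad S=\max_t|\mathcal X_t|.
$$

Two cases with $S$ states and $A$ actions at each time are of particular interest.

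- In the *homogeneous model*, the spaces do not depend on $t$. Then $M=SA$ and $N=ST$.
- In the *layered model*, the sets $\mathcal X_t$ are disjoint, which amounts to time-dependent transitions. Then $M=SAT$ and $N=ST$.

### 2.2 Approximate SPE and the Sampling Protocol

**Definition 1 ($\varepsilon$-SPE Policy).** A policy $\pi$ is an $\varepsilon$-SPE if

$$
Q_t^\pi(x,\pi_t(x))\ge Q_t^\pi(x,u)-\varepsilon,\qquad\forall t\in\mathcal T,\ x\in\mathcal X_t,\ u\in\mathcal U_t .
$$

An SPE is a $0$-SPE.

A learner knows the spaces and $\mathcal R,\mathcal F,\mathcal G,\phi$, but not $p$. It has a generative model: a *query* at $(x,u)\in\mathcal Z$ returns an independent draw from $p(\cdot\mid x,u)$. The learner is *non-adaptive* if it chooses all its queries before seeing any answer. Sections 4 and 5 use the following normalization.

**Assumption 2.** The spaces are finite, and $\phi(\mathcal X_T)$ has diameter at most one. For each player $(t,x)$:

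1. the sum inside the first expectation in (1) lies in a fixed interval of length one on all feasible paths from $(t,x)$;
2. $\mathcal G_t(x,\cdot)$ is $1$-Lipschitz on the convex hull of $\phi(\mathcal X_T)$.

Here a state-action path is *feasible* if all its transitions have positive probability. Every finite problem with Lipschitz $\mathcal G$ satisfies the assumption after rescaling. For example, if $X_T\in[0,1]$, it suffices to divide the criterion $\mathbb E[X_T]-\frac\gamma2\mathrm{Var}(X_T)$ by $1+\gamma$.

### 2.3 Related Works

Table 1 compares our sample bounds with those available from existing methods.

**Table 1.** Numbers of queries for payoffs of unit range, up to logarithmic factors.

| Method | Criterion | Target | Homogeneous | Layered |
|---|---|---|---|---|
| Lesmana and Pun (2021) | TIC | SPE | no bound | no bound |
| Backward induction with fresh rollouts | TIC | $\varepsilon$-SPE | $SAT^2/\varepsilon^2$ | $SAT^2/\varepsilon^2$ |
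| Sidford et al. (2018); Li et al. (2020) | TC | $\varepsilon$-optimal | $SAT/\varepsilon^2$ | $SAT^2/\varepsilon^2$ |
| **This paper (upper and lower bounds)** | **TIC** | $\varepsilon$-SPE | $S(A+T)/\varepsilon^2$ | $SAT/\varepsilon^2$ |

The second row is the elementary method that simulates $\tilde O(\varepsilon^{-2})$ complete paths for each $(t,x,u)$, in the manner of Bagnell et al. (2003). In a TC problem, $\varepsilon$-optimality at every time and state implies Definition 1, but not conversely. Our rates are therefore compatible with the known lower bounds for the third row.

**Equilibrium search under TIC.** Lesmana, Su and Pun (2022) and Eshwar et al. (2024) study infinite-horizon learning under non-exponential discounting. Gan et al. (2023) compute $\varepsilon$-SPE policies under time-varying discounting when the model is known. Exponential convergence of entropy-regularized policy iteration is proved by Huang, Yu and Zhang (2026) for diffusions, and by Cao and Wang (2026) for countable-state problems with sufficiently strong discounting. Both use exact evaluation. Guo, Huang and Yu (2026) propose a model-free method in continuous time and prove convergence of its inner fixed-point iteration. We know of no earlier finite-sample guarantee for equilibria of the general criterion (1).

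**Learning with a generative model.** Our variance estimate adapts the total-variance argument of Azar et al. (2013). Leave-one-out constructions were used for empirical models by Agarwal et al. (2020) and Li et al. (2020). Subramanian et al. (2021) analyze empirical models of discounted general-sum games. The closest precedent for our additive rate is Zanette et al. (2019), who show that suboptimal actions in a discounted TC problem need an almost horizon-free number of samples. Their bounds are gap-dependent and rely on Bellman optimality.

**Reuse of data.** Our time blocks come from the binary decomposition of Bentley and Saxe (1980) and Fenwick (1994). The principle that data may be reused until they trigger a decision is familiar from adaptive data analysis (Dwork et al., 2015).

## 3 Iteration Complexity of BPI

In this section, action values are exact and the state spaces are arbitrary. We first measure how long a single player can keep improving, and then add up the delays across time.

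### 3.1 Policy Improvement (PolImp) Rules

One iteration of BPI turns $\pi$ into $\pi'$ as follows. For $t=T-1,\dots,0$ and each $x\in\mathcal X_t$, it computes $q=Q_t^{\pi'}(x,\cdot)$ from the already updated tail. It then obtains $\pi'_t(x)$ from $u=\pi_t(x)$ by one of two rules.

- **Arbitrary improvement.** If some $u'$ has $q(u')>q(u)$, move to any such $u'$. Otherwise stay at $u$.
- **Local argmax.** Let $\mathcal N(u)$ be the ball of radius $\lambda$ about $u$ in the metric space $\mathcal U_t$. If some $u'\in\mathcal N(u)$ has $q(u')>q(u)$, move to a maximizer of $q$ on $\mathcal N(u)$. Otherwise stay at $u$.

BPI stops when $\pi'=\pi$. The balls may be all open or all closed. We consider runs in which the required maximizers exist, as they do for compact balls and continuous $q$. A policy is a *$\lambda$-local SPE* if no player gains by a deviation within $\mathcal N(\pi_t(x))$.

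**Definition 3 (Height).** The height $h_t$ of a rule is the supremum, over all functions $q:\mathcal U_t\to\mathbb R$ and all starting actions, of the number of successive moves that the rule can make with $q$ held fixed.

**Lemma 4.** *For arbitrary improvement on a finite set, $h_t=|\mathcal U_t|-1$. For local argmax, $h_t$ is the supremum of the lengths of induced paths in the graph that joins distinct $u,u'$ when $u'\in\mathcal N(u)$. In particular, $h_t\le2C_t-1$ if $\mathcal U_t$ is covered by $C_t$ sets of diameter less than $\lambda$.*

*Proof.* Along successive moves $u_0,\dots,u_h$, the value of $q$ strictly increases, so the actions are distinct. Under arbitrary improvement, all actions can be visited if $q$ is injective.

Under local argmax, $l\ge j+2$ implies $q(u_l)>q(u_{j+1})=\max_{\mathcal N(u_j)}q$. Hence $u_l\notin\mathcal N(u_j)$, and the path is induced. Conversely, given an induced path, put $q(u_j)=j$ and $q=0$ elsewhere. The rule then follows that path.

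Finally, a set of diameter less than $\lambda$ is a clique, so it contains at most two vertices of an induced path. Thus $h+1\le 2C_t$. ∎

### 3.2 Exact Termination Time

**Theorem 5 (Sharp Termination).** *Suppose that every $h_t$ is finite. Then BPI changes the policy in at most*

$$
1+\sum_{t\in\mathcal T}(h_t-1)^+ \tag{2}
$$

*iterations. It stops at an SPE under arbitrary improvement, and at a $\lambda$-local SPE under local argmax. For any action spaces with all $h_t\ge1$, some problem and some run attain (2).*

*Proof.* Let $\pi^{(i)}$ be the policy after $i$ iterations, held constant after termination. Put $s_T=1$ and $s_t=s_{t+1}+(h_t-1)^+$. We show that ${}_t\pi^{(i)}$ is constant for $i\ge s_t$.

(*Base step.*) For $t=T$, the tail is empty.

(*Inductive step.*) Iteration $i$ evaluates player $(t,x)$ with the tail ${}_{t+1}\pi^{(i)}$. She therefore faces the same function $q$ in all iterations $i\ge s_{t+1}$. If she stays in one of these iterations, she stays in all later ones. Her moves in this period thus occupy consecutive iterations starting at $s_{t+1}$, and there are at most $h_t$ of them. None occurs after iteration $s_t$. This holds for every $x$, and $s_t\ge s_{t+1}$, so the induction is complete.

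The bound (2) equals $s_0$. At termination, no player has an improving move against the final tail, which is the stated equilibrium property.

For sharpness, choose $q_t$ and moves $u_{t,0},\dots,u_{t,h_t}$ that realize $h_t$. By maximality, no move is possible from $u_{t,h_t}$. Let $\mathcal X_0$ be a singleton, $\mathcal X_{t+1}=\mathcal U_t$ and $X_{t+1}=U_t$. Set

$$
\mathcal R_{T-1,T-1}(x,z,u)=q_{T-1}(u),\qquad
\mathcal R_{t,t+1}(x,z,u)=q_t(z)\,\mathbf 1\{u=u_{t+1,h_{t+1}}\}\quad(t<T-1),
$$

and let all other payoffs vanish. Start from $\pi^{(0)}_t\equiv u_{t,0}$, and let all players at time $t$ use the chosen moves.

The players at time $T-1$ reach their last action in iteration $h_{T-1}=s_{T-1}$. Suppose that those at time $t+1$ reach theirs in iteration $s_{t+1}$. Then those at time $t$ face $q\equiv0$ before that iteration and $q_t$ from that iteration onward. Their last move occurs in iteration $s_{t+1}+h_t-1=s_t$. Hence the policy is still changing in iteration $s_0$. ∎

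### 3.3 Chapter Summary

With $A$ actions, the bound $A^{ST}$ obtained by counting policies is replaced by the exact value $T(A-2)+1$. For local argmax, total boundedness of the action spaces already gives at most $1+2\sum_t(C_t-1)$ changing iterations. The uniform boundedness hypothesis in Lesmana and Pun (2021, Section 3.2.3) therefore holds automatically. Their result for the global argmax is the case $h_t=1$.

## 4 A Sample-Optimal Training Algorithm

We now replace exact evaluation by sampling, under Assumption 2. An action value involves a first transition and a continuation. We estimate the continuation from paths stored on dyadic time blocks. We estimate the first transition from a batch that is renewed only when its action is selected.

### 4.1 Policy Evaluation (PolEva) on Dyadic Blocks

We first combine the two expectations in (1). For a player $i=(t,x)$, define vector rewards and a scalar function by

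$$
\rho^i_m(z,u)=\tfrac1{\sqrt2}\big(\mathcal R_{t,m}(x,z,u),0\big),\qquad
\rho^i_T(z)=\tfrac1{\sqrt2}\big(\mathcal F_t(x,z),\phi(z)\big),
$$

$$
\Psi^i(a,w)=\sqrt2\,a+\mathcal G_t(x,\sqrt2\,w).
$$

The function $\Psi^i$ is $2$-Lipschitz on the set where $\sqrt2\,w$ lies in the convex hull of $\phi(\mathcal X_T)$. It will only be evaluated there.

The *return* of a path from time $k$ to time $T$ is the sum of its vector rewards, including $\rho^i_T$. Let $v^i_k(z)$ be the expected return from $(k,z)$ under ${}_k\pi$. Then

$$
Q_t^\pi(x,u)=\Psi^i\Big(\rho^i_t(x,u)+\sum_zp(z\mid x,u)\,v^i_{t+1}(z)\Big). \tag{3}
$$

Call $(k,z)$ *reachable for $i$* if it lies on a feasible path from $(t,x)$. Two feasible paths from such a pair can be given the same feasible prefix. Assumption 2 therefore implies:

> **(D)** If $(k,z)$ is reachable for $i$, the convex hull of the returns of feasible paths from $(k,z)$ has diameter at most one.

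**Definition 6 (Dyadic Blocks).** For $1\le k<T$, let $\ell(k)$ be the largest power of two dividing $T-k$. Put $k^+=k+\ell(k)$ and $I_k=\{k,\dots,k^+-1\}$. Let $J=\lfloor\log_2T\rfloor+1$.

**Lemma 7.** *The sequence $k,k^+,k^{++},\dots$ reaches $T$ in at most $J$ steps. Each time belongs to at most $J$ blocks.*

*Proof.* Passing from $k$ to $k^+$ deletes the lowest nonzero binary digit of $T-k$, which proves the first statement. If $k\ne k'$ and $\ell(k)=\ell(k')=\ell$, then $T-k$ and $T-k'$ are distinct odd multiples of $\ell$. Hence $I_k$ and $I_{k'}$ are disjoint. There are at most $J$ possible lengths. ∎

Once ${}_k\pi$ is fixed, we draw $n_1$ independent *tables* for the block $I_k$. A table contains one independent draw from $p(\cdot\mid z,\pi_m(z))$ for each $m\in I_k$ and $z\in\mathcal X_m$. Following a table from $z\in\mathcal X_k$ gives a path $\omega=(\omega_k,\dots,\omega_{k^+})$ with $\omega_k=z$. Let $\mathcal P_k(z)$ be the multiset of these $n_1$ paths, and write

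$$
\rho^i_{I_k}(\omega)=\sum_{m\in I_k}\rho^i_m(\omega_m,\pi_m(\omega_m)).
$$

For $i=(t,x)$, set $\hat v^i_T=\rho^i_T$. Working backward along the sequence $t+1,(t+1)^+,\dots$, compute

$$
\hat v^i_k(z)=\frac1{n_1}\sum_{\omega\in\mathcal P_k(z)}\Big[\rho^i_{I_k}(\omega)+\hat v^i_{k^+}(\omega_{k^+})\Big]. \tag{4}
$$

Given a batch $B(x,u)$ of $n_0$ draws from $p(\cdot\mid x,u)$, define

$$
\hat Q_t(x,u)=\Psi^i\Big(\rho^i_t(x,u)+\frac1{n_0}\sum_{z\in B(x,u)}\hat v^i_{t+1}(z)\Big). \tag{5}
$$

### 4.2 Dyadic BPI

For $\varepsilon,\delta\in(0,1)$, put

$$
L_0=\log\frac{4MT^2}\delta,\quad L_1=J\log(12S)+2\log\frac{2N}\delta,\quad
n_0=\Big\lceil\frac{2^8L_0}{\varepsilon^2}\Big\rceil,\quad n_1=\Big\lceil\frac{2^{10}L_1}{\varepsilon^2}\Big\rceil .
$$

Fix an order on each action set.

> **Algorithm 1: Dyadic BPI**
>
> Draw a batch $B(x,u)$ of size $n_0$ for every $(x,u)\in\mathcal Z$.
>
> For $t=T-1,\dots,0$, perform round $t$:
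>
> 1. **PolEva.** Compute $\hat Q_t$ on $\mathcal X_t\times\mathcal U_t$ by (4) and (5).
> 2. **PolImp.** For each $x\in\mathcal X_t$, let $\pi_t(x)$ be the first maximizer of $\hat Q_t(x,\cdot)$.
> 3. **Renewal.** For each $x\in\mathcal X_t$, replace $B(x,\pi_t(x))$ by a fresh batch.
> 4. **Block.** If $t\ge1$, draw $n_1$ fresh tables for $I_t$.
>
> Return $\pi$.

In the rest of this section, $\pi$ is the random output of Algorithm 1, and $v^i_k$ refers to this policy.

### 4.3 Error Analysis

We use two known inequalities. Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in a Euclidean space, with $\|Y_l\|\le1$ and $\sigma^2=\mathbb E\|Y_1\|^2$. Put $\bar Y=\frac1n\sum_lY_l$ and $s^2=\frac1n\sum_l\|Y_l\|^2$. For every $\zeta\ge0$,

$$
\mathbb P\Big(\|\bar Y\|>\sigma\sqrt{\tfrac{2\zeta}n}+\tfrac{2\zeta}{3n}\Big)\le2e^{-\zeta},\qquad
\mathbb P\Big(s^2<\sigma^2-\sigma\sqrt{\tfrac{2\zeta}n}\Big)\le e^{-\zeta}. \tag{6}
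$$

The first is Bernstein's inequality in Hilbert space, which follows from Pinelis (1994, Theorem 3.4). The second is the lower-tail bound for nonnegative variables (Maurer, 2003), together with $\mathbb E\|Y_1\|^4\le\sigma^2$. Outside the second event, $\sigma\le s+\sqrt{2\zeta/n}$. Consequently,

$$
\mathbb P\Big(\|\bar Y\|>s\sqrt{\tfrac{2\zeta}n}+\tfrac{3\zeta}n\Big)\le3e^{-\zeta}. \tag{7}
$$

We begin with the continuation. Earlier players may steer the process toward states at which a block has a large error, so we control each block at all its starting states.

**Proposition 8 (Continuation Error).** *With probability at least $1-\delta/2$, every player $i=(t,x)$ and every $(t+1,z)$ reachable for $i$ satisfy*

$$
\|\hat v^i_{t+1}(z)-v^i_{t+1}(z)\|\le\varepsilon/8 .
$$

*Proof.* Fix $i$ and omit it from the notation. There is no error if $t=T-1$. Otherwise, let $k_1=t+1$ and $k_{j+1}=k_j^+$, ending at $k_{d+1}=T$ with $d\le J$. For a path $\omega$ across $I_{k_j}$, define

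$$
D_j(\omega)=\rho_{I_{k_j}}(\omega)+v_{k_{j+1}}(\omega_{k_{j+1}})-v_{k_j}(\omega_{k_j}).
$$

Let $e_j(z)$ and $s_j(z)^2$ be the averages of $D_j$ and $\|D_j\|^2$ over $\mathcal P_{k_j}(z)$. Let $\Lambda_j$ be the least nonnegative number such that

$$
\|e_j(z)\|\le s_j(z)\sqrt{\frac{2\Lambda_j}{n_1}}+\frac{3\Lambda_j}{n_1}\qquad\text{for all reachable }(k_j,z). \tag{8}
$$

*Claim 1. With probability at least $1-\delta/(2N)$, we have $\sum_j\Lambda_j\le L_1$.*

Let $\mathcal H_j$ be the history just before the tables for $I_{k_j}$ are drawn. It determines ${}_{k_j}\pi$, and hence the function $D_j$. Given $\mathcal H_j$, the paths in $\mathcal P_{k_j}(z)$ are i.i.d. with the true law under this tail. For reachable $(k_j,z)$, their values $D_j(\omega)$ are centered, and they have norm at most one by (D).

By (7) and a union bound over $z$, we have $\mathbb P(\Lambda_j>\zeta\mid\mathcal H_j)\le3Se^{-\zeta}$. Thus

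$$
\mathbb E\big[e^{\Lambda_j/2}\mid\mathcal H_j\big]\le\int_0^\infty\min\{1,3S/r^2\}\,dr=\sqrt{12S}.
$$

The blocks are drawn in the order $j=d,\dots,1$, so $\Lambda_{j+1},\dots,\Lambda_d$ are $\mathcal H_j$-measurable. Repeated conditioning gives $\mathbb E\exp(\frac12\sum_j\Lambda_j)\le(12S)^{J/2}$. Markov's inequality proves Claim 1.

*Claim 2. If $\sum_j\Lambda_j\le L_1$, the asserted bound holds for player $i$.*

Hold all the data fixed, and let $(t+1,z_1)$ be reachable. For $j=1,\dots,d$, choose $\omega^j$ uniformly from $\mathcal P_{k_j}(z_j)$, and let $z_{j+1}$ be its endpoint. Write $\hat{\mathbb E}$ for expectation over these choices, and put $|W|_2=(\hat{\mathbb E}\|W\|^2)^{1/2}$. Abbreviate $D_j=D_j(\omega^j)$ and $e_j=e_j(z_j)$, so that

$$
e_j=\hat{\mathbb E}[D_j\mid\omega^1,\dots,\omega^{j-1}].
$$

The sum $\sum_jD_j$ telescopes to the return of the concatenated path minus $v_{t+1}(z_1)$. That path is feasible, so (D) and (4) give

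$$
\Big\|\sum_jD_j\Big\|\le1,\qquad \hat v_{t+1}(z_1)-v_{t+1}(z_1)=\sum_j\hat{\mathbb E}\,e_j. \tag{9}
$$

Set

$$
\alpha=\sum_j|e_j|_2,\qquad\beta^2=\sum_j|D_j|_2^2,\qquad\eta=L_1/n_1\le2^{-10}\varepsilon^2 .
$$

By (9), the error is at most $\alpha$. Since $\hat{\mathbb E}\,s_j(z_j)^2=|D_j|_2^2$, inequality (8) and the Cauchy–Schwarz inequality yield

$$
\alpha\le\sum_j|D_j|_2\sqrt{2\Lambda_j/n_1}+3\eta\le\beta\sqrt{2\eta}+3\eta. \tag{10}
$$

The vectors $D_j-e_j$ are martingale differences under $\hat{\mathbb E}$. By orthogonality and (9),

$$
\beta^2=\Big|\sum_j(D_j-e_j)\Big|_2^2+\sum_j|e_j|_2^2\le(1+\alpha)^2+\alpha^2\le(1+2\alpha)^2 .
$$

Substitute this into (10) and use $2\sqrt{2\eta}\le\frac12$. We obtain

$$
\alpha\le2\sqrt{2\eta}+6\eta\le4\sqrt\eta\le\varepsilon/8 .
$$

This proves Claim 2. A union bound over the $N$ players completes the proof. ∎

We turn to the first transition. A batch may be consulted in many rounds, so it need not be independent of the continuation policy. The renewal step lets us compare the run with one that never consults that batch.

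**Proposition 9 (Reuse of Batches).** *With probability at least $1-\delta/2$, for every player $i=(t,x)$ and every $u\in\mathcal U_t$, the batch $B(x,u)$ used in round $t$ satisfies*

$$
\Big\|\frac1{n_0}\sum_{z\in B(x,u)}v^i_{t+1}(z)-\sum_zp(z\mid x,u)\,v^i_{t+1}(z)\Big\|\le\varepsilon/8. \tag{11}
$$

*Proof.* For the analysis, generate all randomness in advance. Give each pair $(x,u)$ independent batches $B^0(x,u),\dots,B^T(x,u)$, to be used in this order. Give each table entry an independent draw for every possible action, of which the algorithm reads only the selected one. The run is a deterministic function of these variables.

Fix $(x,u)\in\mathcal Z$ and $c\in\{0,\dots,T-1\}$. Define an auxiliary run on the same variables, with one change: once $B^c(x,u)$ becomes the current batch, action $u$ is omitted from PolEva and PolImp at state $x$. Another action is always available. The auxiliary run never reads $B^c(x,u)$, so its output $\tilde\pi$ is independent of that batch.

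*Claim. If $B^c(x,u)$ is current at the start of round $t$ of the true run, then ${}_{t+1}\pi={}_{t+1}\tilde\pi$.*

Suppose that the two runs agree before some round $s>t$. If the batch is not yet current, or if $(x,u)\notin\mathcal X_s\times\mathcal U_s$, they perform identical operations in round $s$. Otherwise, the true run does not select $u$ at $x$ in round $s$, since that would discard the batch before round $t$. Deleting an unselected action does not change the first maximizer. In both cases, the runs select the same actions, renew the same batches and read the same table entries. The claim follows by induction.

Now fix $t$ with $(x,u)\in\mathcal X_t\times\mathcal U_t$. Let $\tilde v$ be the function $v^{(t,x)}_{t+1}$ for the policy $\tilde\pi$. By (D) at $(t,x)$, its values on the support of $p(\cdot\mid x,u)$ have diameter at most one. Condition on $\tilde\pi$ and apply the first inequality in (6). Except with probability $2e^{-L_0}$, the average of $\tilde v$ over $B^c(x,u)$ differs from its mean by at most

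$$
\sqrt{\frac{2L_0}{n_0}}+\frac{2L_0}{3n_0}\le\frac{\sqrt2\,\varepsilon}{16}+\frac{\varepsilon^2}{384}<\frac\varepsilon8 .
$$

By the claim, the event that round $t$ uses $B^c(x,u)$ and violates (11) is contained in this exceptional event. There are at most $MT^2$ choices of $(x,u,c,t)$, and $2MT^2e^{-L_0}=\delta/2$. ∎

We can now prove the main result.

**Theorem 10 (Sample Complexity of Dyadic BPI).** *Under Assumption 2, Algorithm 1 makes at most*

$$
n_0(M+N)+n_1JN=\tilde O\Big(\frac{M+N}{\varepsilon^2}\Big) \tag{12}
$$

*queries. With probability at least $1-\delta$, we have $|\hat Q_t(x,u)-Q_t^\pi(x,u)|\le\varepsilon/2$ for all $t,x,u$, and $\pi$ is an $\varepsilon$-SPE.*

*Proof.* The initial batches cost $n_0M$ queries, and the renewals cost $n_0N$. By Lemma 7, the tables cost $n_1\sum_k\sum_{m\in I_k}|\mathcal X_m|\le n_1JN$.

On the events of Propositions 8 and 9, the arguments of $\Psi^i$ in (3) and (5) differ by at most $\varepsilon/4$. Since $\Psi^i$ is $2$-Lipschitz, the bound on $\hat Q$ follows. Finally, for every $u$,

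$$
Q_t^\pi(x,u)\le\hat Q_t(x,u)+\tfrac\varepsilon2\le\hat Q_t(x,\pi_t(x))+\tfrac\varepsilon2\le Q_t^\pi(x,\pi_t(x))+\varepsilon .\qquad∎
$$

For small $\varepsilon$, this recovers an exact equilibrium. Let $\Delta$ be the least positive value of $Q_t^{\pi^*}(x,\pi^*_t(x))-Q_t^{\pi^*}(x,u)$ over all SPE policies $\pi^*$ and all $t,x,u$. Put $\Delta=\infty$ if there is no such value.

**Corollary 11 (Exact SPE).** *If $\varepsilon<\Delta$, Algorithm 1 returns an SPE with probability at least $1-\delta$.*

*Proof.* Let $\pi$ be an $\varepsilon$-SPE, and suppose that all players after time $t$ act optimally against their tails. Backward maximization extends ${}_{t+1}\pi$ to an SPE $\pi^*$, and $Q_t^\pi=Q_t^{\pi^*}$. The shortfall of $\pi_t(x)$ is therefore either zero or at least $\Delta$. It is at most $\varepsilon$, so it is zero. Backward induction completes the proof. ∎

### 4.4 Chapter Summary

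The two sampling rules remove two different factors of $T$. Renewing only the selected action lets one batch serve many players. Dyadic blocks let each player cross the horizon in $J$ estimated steps, while each time is sampled for at most $J$ blocks. The bound does not depend on the dimension of $\phi$.

## 5 Hard Examples: Minimax Optimality

In this section, we show that (12) is optimal up to logarithmic factors in both models. All our examples are TC and have only a terminal reward.

### 5.1 A Testing Lemma

The following lemma is an averaged form of the usual change-of-measure argument. Write $\#C$ for the number of queries made in a set $C\subseteq\mathcal Z$.

**Lemma 12.** *Let $p_\theta$, $\theta\in\{1,\dots,a\}^m$, be kernels, where $a\ge2$. Let $C_{j,b}\subseteq\mathcal Z$, for $1\le j\le m$ and $2\le b\le a$, be disjoint sets. Whenever $\theta'$ is obtained from $\theta$ by changing $\theta_j=1$ to $b$, suppose that the kernels agree outside $C_{j,b}$ and that*

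$$
\mathrm{KL}\big(p_\theta(\cdot\mid x,u)\,\|\,p_{\theta'}(\cdot\mid x,u)\big)\le\kappa\qquad\text{on }C_{j,b}.
$$

*If a learner with a finite query budget identifies every $\theta$ with probability at least $1-\delta$, where $\delta\le1/16$, then*

$$
\max_\theta\ \mathbb E_\theta\Big[\#\bigcup_{j,b}C_{j,b}\Big]\ge\frac{m(a-1)}{8\kappa}\log\frac m\delta .
$$

*Proof.* Let $\hat\theta$ be the output. For a triple $(\theta,j,b)$ as above, the chain rule bounds the divergence between the two laws of the transcript by $\kappa\,\mathbb E_\theta[\#C_{j,b}]$. Apply data processing to the event $\{\hat\theta=\theta\}$ (Kaufmann et al., 2016, Lemma 1). Since the binary divergence satisfies $\mathrm{kl}(r,r')\ge r\log(1/r')-\log2$, we get

$$
\kappa\,\mathbb E_\theta[\#C_{j,b}]\ge(1-\delta)\log\frac1{\mathbb P_{\theta'}(\hat\theta=\theta)}-\log2. \tag{13}
$$

Let $\mu$ be the product law under which each coordinate equals $1$ with probability $1/2$ and is otherwise uniform on $\{2,\dots,a\}$. Give the triple $(\theta,j,b)$ the weight $\mu(\theta)=(a-1)\mu(\theta')$. The total weight is $m(a-1)/2$.

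For fixed $\theta'$, the events $\{\hat\theta=\theta\}$ arising from different triples are disjoint errors. The weighted sum of the probabilities $\mathbb P_{\theta'}(\hat\theta=\theta)$ is therefore at most $(a-1)\delta$, and their weighted average is at most $2\delta/m$. Summing (13) with these weights and using Jensen's inequality gives

$$
\kappa\max_\theta\mathbb E_\theta\Big[\#\bigcup C_{j,b}\Big]\ge\frac{m(a-1)}2\Big[(1-\delta)\log\frac m{2\delta}-\log2\Big].
$$

Since $\delta\le1/16$ and $\log(m/\delta)\ge4\log2$, the bracket is at least $\frac14\log(m/\delta)$. ∎

The dependence on $T$ will come from a slowly leaking state, as in Azar et al. (2013).

**Lemma 13.** *Let $T\ge2$ and $0<\varepsilon\le1/16$. Define $\xi_1,\xi_2\in(0,1)$ by*

$$
(1-\xi_1)^{T-1}=\tfrac12+2\varepsilon,\qquad(1-\xi_2)^{T-1}=\tfrac12-2\varepsilon .
$$

*Then $\mathrm{kl}(\xi_1,\xi_2)\le1620\,\varepsilon^2/T$.*

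*Proof.* Put $H=T-1$. On $[3/8,5/8]$, the derivative of $w\mapsto w^{1/H}$ is at most $8/(3H)$. Hence $|\xi_1-\xi_2|\le32\varepsilon/(3H)$. Bernoulli's inequality gives $\xi_2\ge3/(8H)$, and clearly $1-\xi_2\ge3/8$. Therefore

$$
\mathrm{kl}(\xi_1,\xi_2)\le\frac{(\xi_1-\xi_2)^2}{\xi_2(1-\xi_2)}\le\frac{810\,\varepsilon^2}H\le\frac{1620\,\varepsilon^2}T.\qquad∎
$$

### 5.2 Matching Bounds

Let $n_{\rm hom}$ be the least query budget with which some learner returns an $\varepsilon$-SPE, with probability at least $1-\delta$, on every homogeneous problem satisfying Assumption 2. Define $n_{\rm lay}$ in the same way for layered problems, and $n_{\rm hom}^{\rm na}$ for non-adaptive learners on homogeneous problems.

**Theorem 14 (Minimax Rates).** *There are universal constants $c,C>0$ such that, for all $S\ge4$, $A\ge2$, $T\ge2$ and $\varepsilon,\delta\in(0,1/16]$,*

$$
c\,S(A+T)\log\frac S\delta\ \le\ \varepsilon^2n_{\rm hom}\ \le\ C\,S\Big(A\log\frac{SAT}\delta+T\log^2T\,\log\frac S\delta\Big), \tag{14}
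$$

$$
c\,SAT\log\frac{ST}\delta\ \le\ \varepsilon^2n_{\rm lay}\ \le\ C\,ST\Big(A\log\frac{SAT}\delta+\log^2T\,\log\frac S\delta\Big), \tag{15}
$$

$$
c\,SAT\log\frac1\delta\ \le\ \varepsilon^2n_{\rm hom}^{\rm na}. \tag{16}
$$

*The lower bounds hold already for TC problems.*

*Proof.* In both models, $L_0=O(\log(SAT/\delta))$ and $L_1=O(\log T\log(S/\delta))$. The upper bounds follow from (12). For (14), we also use $T\log A\le A\log A+T\log T$.

For the lower bounds, take $\mathcal R=\mathcal G=0$ and $\phi$ constant. Include two absorbing states $\mathsf g$ and $\mathsf b$, and give every player the terminal reward $\mathbf 1\{X_T\ne\mathsf b\}$. The actions are $1,\dots,A$. All transition probability not specified below goes to $\mathsf b$.

*Example 1: many actions.* We use the bandit instances of Mannor and Tsitsiklis (2004). Take $m=S-2$ further states $z_j$, and let $\theta\in\{1,\dots,A\}^m$. At $z_j$, action $1$ leads to $\mathsf g$ with probability $\frac12+2\varepsilon$. An action $u\ge2$ does so with probability $\frac12+4\varepsilon\mathbf 1\{\theta_j=u\}$.

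Action $\theta_j$ is best by at least $2\varepsilon$, so every $\varepsilon$-SPE reveals $\theta$. Lemma 12 applies with $C_{j,b}=\{(z_j,b)\}$ and $\kappa=86\varepsilon^2$, because $\mathrm{kl}(\frac12,\frac12+4\varepsilon)\le16\varepsilon^2/(3/16)$. This gives a lower bound of order $SA\varepsilon^{-2}\log(S/\delta)$.

In the layered model, give each layer its own copies of these states, and let the copies of $\mathsf g$ and $\mathsf b$ lead to their next copies. The same argument with $m=T(S-2)$ proves the lower bound in (15).

*Example 2: a long horizon.* Take $m=\lfloor(S-2)/2\rfloor\ge S/5$ pairs of states $y_j,z_j$, and let $\theta\in\{1,2\}^m$. Under every action, $z_j$ returns to itself with probability $1-\xi_{\theta_j}$. At $y_j$, action $1$ leads to $z_j$, and every other action leads to $\mathsf g$ with probability $\frac12$. For every policy,

$$
Q^\pi_0(y_j,1)=(1-\xi_{\theta_j})^{T-1}=\tfrac12\pm2\varepsilon,\qquad Q_0^\pi(y_j,u)=\tfrac12\quad(u\ge2). \tag{17}
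$$

Thus an $\varepsilon$-SPE has $\pi_0(y_j)=1$ exactly when $\theta_j=1$. Apply Lemmas 12 and 13 with $C_{j,2}=\{z_j\}\times\{1,\dots,A\}$. Since $\log(m/\delta)\ge\frac12\log(S/\delta)$, we obtain a lower bound of order $ST\varepsilon^{-2}\log(S/\delta)$. Together with Example 1, this proves (14).

*Example 3: a fixed sampling plan.* Take one state $y$ and $S-3$ further states. The query list of a non-adaptive learner has a law that does not depend on the kernel. If its budget is $n$, some pair $(z^*,u^*)$ at the further states receives at most $n/((S-3)A)$ queries in expectation.

Let this pair return to $z^*$ with probability $1-\xi_\theta$, where $\theta\in\{1,2\}$. All other actions at $z^*$ lead to $\mathsf b$. At $y$, action $1$ leads to $z^*$, and every other action leads to $\mathsf g$ with probability $\frac12$.

Every $\varepsilon$-SPE selects $u^*$ at $z^*$ at all times $t\ge1$. Indeed, by backward induction, this action has value $(1-\xi_\theta)^{T-t}\ge3/8>\varepsilon$, while the others have value zero. Hence (17) holds at $y$ for such a policy, and $\pi_0(y)$ reveals $\theta$. Lemma 12, with $m=1$ and $C_{1,2}=\{(z^*,u^*)\}$, gives

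$$
\frac n{(S-3)A}\ge\frac{T}{8\cdot1620\,\varepsilon^2}\log\frac1\delta .
$$

This proves (16). ∎

### 5.3 Chapter Summary

The minimax rates are $\tilde\Theta(S(A+T)/\varepsilon^2)$ in the homogeneous model and $\tilde\Theta(SAT/\varepsilon^2)$ in the layered model. In the latter, the bounds agree up to a universal constant whenever $\log^2T\le A\le ST/\delta$.

Since the hard examples are TC, allowing every player her own objective costs at most logarithmic factors. By contrast, fixing the sampling plan in the homogeneous model costs a factor of order $\min\{A,T\}$, up to logarithms, however the samples are then processed.

## 6 Conclusions and Future Works

We strengthened the termination theorem for BPI to an exact worst-case iteration count. We then showed that an equilibrium guarantee survives when exact evaluation is replaced by a nearly minimal number of simulated transitions.

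Two limitations remain. First, we have not closed the logarithmic gaps in (14) and (15), and we do not know whether the factor $\log^2T$ is necessary. Second, the sample bounds require finite spaces and a generative model. Extending them to function approximation, or to learning from trajectories without resets, is left for future work.
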